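# Minimax detection boundary for Gaussian graphical models when the conclique is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We test whether a Gaussian precision matrix vanishes on at least one member of a list of candidate zero patterns. The alternative is that every candidate contains $q^{1-\beta}$ partial correlations of magnitude at least $\{2r\log(q)/n\}^{1/2}$, where $q$ is the number of pairs under study and $1/2<\beta\le1$. We assume bounded eigenvalues, subpolynomial degrees, and polynomially related sample size and dimension. For the existence of a conclique (independent set) containing a given fraction of the variables, and for the existence of a partition into $k\ge3$ concliques, the minimax detection boundary is $r=(\sqrt\beta+\sqrt{\beta-1/2})^2$. This is also the boundary for estimating the entire graph to the same accuracy. For general lists, we derive the worst-case boundary as a function of the star number of the list. It has three pieces, and connects the curve above to the Ingster–Donoho–Jin curve. One thresholding test attains all three pieces, the first under an additional sample size condition. The test is not computationally efficient in general.

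**Keywords:** conclique, detection boundary, graph colouring, minimax, precision matrix, star number

## 1 Introduction

A conclique of a Gaussian graphical model is a set of variables with no edges among them, so that the corresponding block of the precision matrix is diagonal. Concliques are the basis of goodness-of-fit tests for Markov random fields (Kaiser et al., 2012). For instance, the four-nearest neighbourhood model splits a lattice into two concliques.

Qiu and Guo (2024) studied the test of whether a *given* set is a conclique. Under conditions relating the sample size to the size of the set, they showed that the detection boundary for sparse and weak edges is the curve found by Ingster (1997) and Donoho and Jin (2004) for normal means. Chen et al. (2023) obtained related results for covariance matrices. In these works, the entries that vanish under the null hypothesis are specified in advance.

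Without a lattice to supply the concliques, one has to ask whether they exist at all. Neykov et al. (2019) and Lu et al. (2017) developed inference for graph properties and monotone invariants, including the chromatic number. They identified the signal rate $\{\log(p)/n\}^{1/2}$ up to constants. Carpentier and Verzelen (2019) obtained rates for another composite null hypothesis, the sparsity of a normal mean. These results do not give the exact price of not knowing the zero pattern.

This article determines that price for graphs of subpolynomial degree. There are two main results. First, when the conclique, or the partition into $k\ge3$ concliques, is completely unknown, the boundary is $(\sqrt\beta+\sqrt{\beta-1/2})^2$. Testing is then exactly as hard as estimating the graph. Second, we derive the worst-case boundary over all lists of candidate patterns with a given star number, subject to a sample size condition on its first piece.

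The lower bound cannot be obtained by comparing the alternative with the identity matrix. We compare two random graphs that differ by parity constraints, and hide the parities by an erasure argument in the spirit of Wyner (1975). The constraints are expressed through concliques by the reduction of Karp (1972), and made robust by expanders as in Papadimitriou and Yannakakis (1991) and Bogdanov et al. (2002). Bezáková et al. (2020) used gadgets for computational lower bounds in testing graphical models, whereas our bounds hold for all tests. The upper bound uses the star number of Hanneke and Yang (2015), also called non-redundancy. Its connection with union-closed families is due to Bessiere et al. (2020), and underlies the sparsification theorem of Brakensiek and Guruswami (2025).

Section 2 formulates the hypotheses, and Section 3 gives the lower bounds. Section 4 constructs the test, whose size and power are studied in Sections 5 and 6. Section 7 discusses what remains open. All proofs are in the Appendix.

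## 2 Hypotheses and applications

Let the rows of the $n\times p$ matrix $\mathbf X$ be independent $N(0,\boldsymbol\Omega^{-1})$ vectors, where $\boldsymbol\Omega=(\omega_{jk})$, and let $\mathbf X_j$ be its $j$th column. An unknown mean can be removed at the cost of one observation. We study a known set $\mathcal B$ of $p_1$ variables and regard the others as nuisance variables. Let $q=p_1(p_1-1)/2$.

**Condition 1** $n\asymp p^\xi$ and $p_1\asymp p^\gamma$ for some $\xi>0$ and $\gamma\in(0,1]$.

**Condition 2** The eigenvalues of $\boldsymbol\Omega$ lie in $[C_0^{-1},C_0]$ for a constant $C_0>1$. Each row of $\boldsymbol\Omega$ has at most $s$ nonzero entries, where $s$ is known, $s\to\infty$ and $s=p^{o(1)}$.

For a pair $e=\{j,k\}$ in $\mathcal B$, let $\rho_e=-\omega_{jk}(\omega_{jj}\omega_{kk})^{-1/2}$. Write $\lambda_t=(2t\log q)^{1/2}$. For $r>0$, the set of *signals* is
$$S_r=\{e:\sqrt n|\rho_e|\ge\lambda_r\}.$$
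The parameter $r$ corresponds to the standardized strength $r_0\tau^{-2}$ of Qiu and Guo (2024). Weaker edges are allowed.

A *pattern* is a set of pairs in $\mathcal B$. Given a nonempty list $\mathcal Z$ of patterns and $\beta\in(1/2,1]$, we test
$$
\begin{aligned}
H_0&:\ \text{for some } Z\in\mathcal Z,\ \rho_e=0\text{ for all }e\in Z,\quad\text{vs.}\\
H_a&:\ \text{for every } Z\in\mathcal Z,\ |Z\cap S_r|\ge q^{1-\beta}.
\end{aligned}\tag{2.1}
$$
Both hypotheses are restricted by Condition 2. The minimax risk is
$$R_n(\mathcal Z)=\inf_W\Big\{\sup_{H_0}\mathbb P(W=1)+\sup_{H_a}\mathbb P(W=0)\Big\},$$
where the infimum is over all tests, and a supremum over an empty set is zero.

**Example 1** (Unknown conclique). Fix $\theta\in(0,1)$. Each subset of $\mathcal B$ of size $\lfloor\theta p_1\rfloor$ contributes the pattern of all pairs inside it. This is the problem of Qiu and Guo (2024) with the location of the block unknown.

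**Example 2** (Unknown conclique cover). Fix $k\ge2$. Each partition of $\mathcal B$ into at most $k$ sets contributes the pattern of all pairs lying in a common set. The null hypothesis says that the graph on $\mathcal B$ is $k$-colourable.

**Example 3** (Unknown groups). The set $\mathcal B$ is divided into $K$ known groups of equal size, such as pathways or brain regions. The candidate concliques are the unions of $\lfloor\theta K\rfloor$ groups. Example 1 is the case $K=p_1$.

Call a set $E$ of pairs a *star* of $\mathcal Z$ if, for each $e\in E$, some $Z\in\mathcal Z$ satisfies $Z\cap E=\{e\}$. The *star number* $\kappa(\mathcal Z)$ is the largest size of a star. Any set shattered by the unions of members of $\mathcal Z$ is a star. Hence, by the lemma of Sauer (1972),
$$|\mathcal Z|\le\#\{\text{unions of members of }\mathcal Z\}\le(q+1)^{\kappa(\mathcal Z)}.\tag{2.2}$$

## 3 Minimax detection boundary

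We parametrize the complexity of the list as $q^{1-\eta}$, with $\eta\in[1/2,1]$. Define
$$
\mathrm{DB}(\beta,\eta)=\begin{cases}
\beta-\eta/2, & 1/2<\beta\le3\eta/4,\\
(\sqrt\eta-\sqrt{\eta-\beta})^2, & 3\eta/4<\beta\le\eta,\\
(\sqrt\beta+\sqrt{\beta-\eta})^2, & \eta<\beta\le1.
\end{cases}\tag{3.1}
$$
This function is continuous and increasing in $\beta$. For $\eta=1$ it is the Ingster–Donoho–Jin curve. For $\eta=1/2$ only the last piece is present.

**Theorem 1** Under Conditions 1 and 2, let $1/2\le\eta<1$, $1/2<\beta\le1$ and $r<\mathrm{DB}(\beta,\eta)$. Then $R_n(\mathcal Z)\to1$ in each of the following cases.

(a) $\mathcal Z$ is a suitable list of partitions into two concliques, depending on $(\beta,\eta,r)$, with $\kappa(\mathcal Z)\le q^{1-\eta}$.

(b) $\mathcal Z$ is the list of Example 3 with $K=q^{1-\eta+o(1)}$. This includes Example 1, with $\eta=1/2$.

(c) $\mathcal Z$ is the list of Example 2 with $k\ge3$, and $\eta=1/2$.

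No relation between $\xi$ and $\gamma$ is needed. The least favourable graphs have bounded degree, and all their edges are signals.

The pieces of (3.1) have different origins. When $\beta<\eta$, the signals outnumber the $q^{1-\eta}$ unknown bits that describe the pattern. Each bit then poses a detection problem with $q^{\eta-\beta}$ signals among $q^\eta$ pairs, which rescales the classical curve. When $\beta>\eta$, learning most of the bits is no longer enough. A test must learn all but about $q^{1-\beta}$ of them, because one unresolved bit can conceal the parity of an entire block.

## 4 Multi-level minimum thresholding test

For $e=\{j,k\}$, regress each of $\mathbf X_j$ and $\mathbf X_k$ on its best-fitting subset of at most $2s$ of the other $p-2$ columns. Let $\widehat\rho_e$ be the cosine of the angle between the two residual vectors, and let $V_e=n\widehat\rho_e^{\,2}$. This is the pairwise regression approach of Ren et al. (2015), with subset selection in place of the scaled lasso.

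Let $\bar\Phi$ be the standard normal survival function. At a threshold level $t$, we take the centred number of exceedances in the best-fitting pattern,
$$T(t)=\min_{Z\in\mathcal Z}\sum_{e\in Z}\big\{\mathbb I(V_e\ge\lambda_t^2)-2\bar\Phi(\lambda_t)\big\}.$$
Its critical value is
$$c(t)=s^2\log^4(q)\,\big\{q^{(1-t)/2}+q^{1-t}n^{-1/2}\big\}.$$
The test rejects $H_0$ if
$$T(t)>c(t)\quad\text{for some }t\in\{i/\log q: i=1,\dots,\lfloor2\log q\rfloor\}.\tag{4.1}$$
The scan over $t$ follows higher criticism and the multi-level thresholding test of Qiu and Guo (2024). The test does not use $\beta$, $r$ or $\eta$.

## 5 Asymptotics under null hypothesis

Let $\mathbf Y_j$ be the $j$th column of $\mathbf X\boldsymbol\Omega$. The rows of this matrix have covariance $\boldsymbol\Omega$, so the graph itself describes the dependence among the $\mathbf Y_j$. Throughout, $C$ and $c$ denote positive constants, and probability statements are uniform over Condition 2.

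**Lemma 1** Under Conditions 1 and 2, there are standard normal variables $z_e$, each a function of $(\mathbf Y_j,\mathbf Y_k)$ for $e=\{j,k\}$, such that with probability tending to 1,
$$
\big|V_e^{1/2}-|z_e|\big|\le\Delta:=Cs\log(p)/\sqrt n\ \text{ whenever }\rho_e=0,\qquad
V_e^{1/2}\ge\lambda_r+z_e-1\ \text{ whenever }e\in S_r .
$$
If $\rho_e=0$ and $j<k$, then $z_e=\omega_{kk}^{-1/2}\langle\mathbf Y_j,\mathbf Y_k\rangle/\|\mathbf Y_j\|$.

**Theorem 2** Under Conditions 1 and 2, the size of the test (4.1) tends to 0, uniformly over all lists $\mathcal Z$.

The critical value needs no correction for the length of the list, since $T(t)$ is bounded by the sum over the true pattern. The list affects only the power.

## 6 Power analysis

**Theorem 3** Under Conditions 1 and 2, let $1/2\le\eta\le1$, $1/2<\beta\le1$ and $r>\mathrm{DB}(\beta,\eta)$. The power of (4.1) tends to 1 uniformly over $H_a$ if either

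(i) $\beta\ge\eta$ and $\min\{\kappa(\mathcal Z),p_1\}\le q^{1-\eta+o(1)}$; or

(ii) $\beta<\eta$, $\log|\mathcal Z|\le q^{1-\eta+o(1)}$ and $\xi/\gamma\ge6\eta-8\beta$.

The requirement $\xi/\gamma\ge6\eta-8\beta$ is void outside the first piece of (3.1). For $\eta=1$, it agrees with the range in which the test of Qiu and Guo (2024) attains the classical curve when their sparsity exponent is zero. Since $p_1\asymp q^{1/2}$, case (i) with $\eta=1/2$ applies to every list.

Combining Theorems 1–3 with (2.2) gives the sharp results. We say that the boundary is $r^*$ if the risk tends to 1 for $r<r^*$ and to 0 for $r>r^*$.

**Corollary 1** Assume Conditions 1 and 2, and let $1/2<\beta\le1$.

(a) In Example 1, and in Example 2 with $k\ge3$, the boundary is $(\sqrt\beta+\sqrt{\beta-1/2})^2$.

(b) If $1/2\le\eta<1$ and $\xi/\gamma\ge6\eta-8\beta$, the boundary for the worst-case risk $\sup\{R_n(\mathcal Z):\kappa(\mathcal Z)\le q^{1-\eta}\}$ is $\mathrm{DB}(\beta,\eta)$.

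(c) In Example 3 with $K=q^{1-\eta+o(1)}$, $\beta<\eta<1$ and $\xi/\gamma\ge6\eta-8\beta$, the boundary is $\mathrm{DB}(\beta,\eta)$.

**Table 1.** Values of $\mathrm{DB}(\beta,\eta)$

| | $\beta=0.6$ | $\beta=0.75$ | $\beta=0.9$ | $\beta=1$ |
|---|---|---|---|---|
| $\eta=1$ (known conclique) | 0.100 | 0.250 | 0.468 | 1.000 |
| $\eta=3/4$ | 0.229 | 0.750 | 1.785 | 2.250 |
| $\eta=1/2$ (unknown conclique) | 1.190 | 1.866 | 2.500 | 2.914 |

The curve in Corollary 1(a) is the Hamming recovery boundary for about $q^{1/2}$ signals among $q$ normal means (Ji & Jin, 2012; Butucea et al., 2018). It has the same meaning here.

**Corollary 2** Assume Conditions 1 and 2, and restrict to matrices for which every edge in $\mathcal B$ is a signal. Consider estimating the graph on $\mathcal B$ with fewer than $q^{1-\beta}/2$ misclassified pairs, uniformly with probability tending to 1. This is possible if $r>\mathrm{DB}(\beta,1/2)$ and impossible if $r<\mathrm{DB}(\beta,1/2)$.

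In particular, take $\beta=1$. Deciding whether the graph is 3-colourable, or has a conclique of a given proportion, requires partial correlations of size $(2+\sqrt2)\{\log(p_1)/n\}^{1/2}$. This is the signal strength at which every edge can be recovered.

## 7 Discussion

For a known conclique, aggregating weak evidence detects signals that cannot be located. Corollary 1 shows how this advantage shrinks as the list grows, and that it disappears when the conclique is completely unknown.

Two natural cases are not settled. For Example 2 with $k=2$ and the full list of partitions, we have only the upper bound $\mathrm{DB}(\beta,1/2)$, since the construction for Theorem 1(c) needs three colours. For Example 3 with $\beta>\eta>1/2$, our results place the boundary between $\mathrm{DB}(\beta,\eta)$ and $\mathrm{DB}(\beta,1/2)$.

Condition 2 is stronger than the conditions of Qiu and Guo (2024), who allow degrees polynomial in $n$ and do not bound the largest eigenvalue of the covariance matrix. We make no claim in that setting. Finally, (4.1) involves combinatorial optimization and a conservative critical value. It establishes the boundary, and is not offered as a finite-sample procedure.

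## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $\boldsymbol\zeta_j,\boldsymbol\zeta_k$ be the error vectors in the population regressions of $\mathbf X_j,\mathbf X_k$ on the other $p-2$ variables. These regressions involve at most $2s$ variables. The errors are linear in $(\mathbf Y_j,\mathbf Y_k)$ and independent of the regressors. They have correlation $\rho_e$ and variances in $[C_0^{-1},C_0]$.

By a chi-square tail bound and a union bound, with probability tending to 1 the following holds for every $e$. The projections of both errors on the span of any $4s$ regressors have squared norm at most $Cs\log p$.

Write a fitted residual as $\boldsymbol\zeta_j+\mathbf d_j$, where $\mathbf d_j$ lies in such a span. Since $\|\boldsymbol\zeta_j+\mathbf d_j\|\le\|\boldsymbol\zeta_j\|$, we have $\|\mathbf d_j\|^2\le2|\langle\boldsymbol\zeta_j,\mathbf d_j\rangle|$, and so $\|\mathbf d_j\|^2\le Cs\log p$. Replacing errors by residuals therefore changes each inner product by $O(s\log p)$.

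Rescale the errors to unit variance, and change the sign of $\boldsymbol\zeta_k$ if $\rho_e<0$. Write $\boldsymbol\zeta_k=|\rho_e|\boldsymbol\zeta_j+(1-\rho_e^2)^{1/2}\boldsymbol\zeta'$ with $\boldsymbol\zeta'$ independent of $\boldsymbol\zeta_j$, and put $z_e=\langle\boldsymbol\zeta_j,\boldsymbol\zeta'\rangle/\|\boldsymbol\zeta_j\|$. Then
$$\sqrt n\cos(\boldsymbol\zeta_j,\boldsymbol\zeta_k)=\frac{\sqrt n}{\|\boldsymbol\zeta_k\|}\big\{|\rho_e|\,\|\boldsymbol\zeta_j\|+(1-\rho_e^2)^{1/2}z_e\big\}.$$
With probability tending to 1, all the norms are $\sqrt n+O(\sqrt{\log p})$ and all $|z_e|\le C\sqrt{\log p}$. The display then equals
$$|\rho_e|\{\sqrt n+O(\sqrt{\log p})\}+z_e+O(\log(p)/\sqrt n).$$
It differs from $\pm\sqrt n\,\widehat\rho_e$ by $O(s\log(p)/\sqrt n)$, which gives both claims. ∎

### A.2 Proof of Theorem 2

For a set $E$ of non-edges, let $N_E(x)=\sum_{e\in E}\{\mathbb I(|z_e|\ge x)-2\bar\Phi(x)\}$.

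**Lemma 2** Let $1\le x\le3\sqrt{\log q}$, and put
$$\tau=e^{-x^2/2},\qquad v=q\tau\{1+p_1\tau\log^2(p)/n\},\qquad J=\lceil96s^2\log p\rceil.$$
There is an event $\mathcal E$, not depending on $E$ or $x$, such that $\mathbb P(\mathcal E)\to1$ and, for all $h>0$,
$$
\mathbb E\{N_E(x)^2\,\mathbb I_{\mathcal E}\}\le CJ^2v,\qquad
\mathbb P\{N_E(x)\le-h,\ \mathcal E\}\le J\exp\Big\{-c\min\Big(\frac{h^2}{J^2v},\frac{h}{Jp_1\tau}\Big)\Big\}.
$$

*Proof.* Select each vertex with probability $1/(4s)$, and discard those with a selected neighbour. The result is a conclique that contains any given non-edge with probability at least $1/(32s^2)$. Hence some $J$ concliques cover all non-edges. Assign each non-edge to one of them. It suffices to prove both bounds with $J$ replaced by 1, for pairs inside a single conclique. There the $\mathbf Y_j$ are independent.

Let $\mathcal E$ be the event that $|\cos(\mathbf Y_j,\mathbf Y_l)|\le C\{\log(p)/n\}^{1/2}$ for all non-edges $\{j,l\}$. Reveal the columns of the conclique in increasing order. Let $R_k$ count the exceedances among the pairs $\{j,k\}\in E$ with $j<k$. Given the past, the corresponding $z_e$ are jointly normal with unit variances and correlations $\cos(\mathbf Y_j,\mathbf Y_l)$.

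For a standard normal pair with correlation $\varrho$ and density $\phi_\varrho$, the probability that both absolute values exceed $x$ has derivative $2\{\phi_\varrho(x,x)-\phi_{-\varrho}(x,x)\}$ in $\varrho$. When $|\varrho|x^2\le1/2$, this is $O(|\varrho|x^2\tau^2)$. So the two indicators have covariance $O(\varrho^2x^2\tau^2)$.

Consequently, if the past cosines obey the bound in $\mathcal E$, then $R_k$ has conditional mean at most $p_1\tau$ and conditional variance at most $Cv/p_1$. Centre $R_k$, and replace it by zero if the past violates that bound. This gives martingale differences bounded below by $-p_1\tau$, with total conditional variance at most $Cv$. Their sum is $N_E(x)$ on $\mathcal E$. Orthogonality gives the first claim, and the inequality of Freedman (1975) gives the second. ∎

Let $Z$ be a pattern that satisfies $H_0$. On the event of Lemma 1,
$$T(t)\le N_Z(\lambda_t-\Delta)+Cq^{1-t}\Delta\le N_Z(\lambda_t-\Delta)+c(t)/2.$$
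At $x=\lambda_t-\Delta$ we have $J\sqrt v\le Cc(t)/\log^2q$. By Chebyshev's inequality, each level rejects with probability $O(\log^{-4}q)$ on the two good events. There are $O(\log q)$ levels. ∎

### A.3 Proof of Theorem 3

**Lemma 3** Let $\mathcal F$ be a family of subsets of a set of at most $q$ elements, with star number at most $\kappa$, where $\kappa\ge1$. Delete the elements independently, each with probability at most $\delta\le1/4$. The probability that some $F\in\mathcal F$ with $|F|\ge m>0$ loses at least three quarters of its elements is at most $C\delta\kappa\log(q)/m$.

*Proof.* Let $R=\lfloor1/(2\delta)\rfloor$, and colour the elements independently and uniformly with $2R$ colours. Call colour $i$ *bad* if it covers at least three quarters of some $F_i\in\mathcal F$ with $|F_i|\ge m$. Since $1/(2R)\ge\delta$, it suffices to bound the probability that a given colour is bad.

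Let $B$ be the number of bad colours among the first $R$, and let $F^*$ be the union of the corresponding sets $F_i$. The number of elements of $F^*$ with one of the first $R$ colours is at least $\frac34\sum_i|F_i|$. This is at least $\frac34|F^*|$, and also at least $\frac34mB$.

By Hoeffding's inequality, a fixed set $F$ has three quarters of its elements in the first $R$ colours with probability at most $e^{-|F|/8}$. By (2.2), there are at most $(q+1)^\kappa$ unions. Thus $\mathbb E|F^*|\le8\{\kappa\log(q+1)+1\}$. The required probability is at most $\mathbb E(B)/R\le4\mathbb E|F^*|/(3mR)$. ∎

Greedy colouring partitions $S_r$ into at most $2s^2$ induced matchings of the graph. Within each matching, the $z_e$ are independent. Under $H_a$, every $Z$ contains at least $m=q^{1-\beta}/(2s^2)$ signals from one matching.

Call a signal *retained* at level $t$ if $z_e\ge\lambda_t-\lambda_r+1$. On the event of Lemma 1, it then satisfies $V_e\ge\lambda_t^2$. Rounding $t$ to the grid changes the powers of $q$ below by constant factors only.

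*Case (i).* Choose $t$ slightly larger than $\beta$, such that $t<r$ and $(\sqrt r-\sqrt t)^2>\beta-\eta$. A signal is lost with probability at most $\delta=q^{-(\sqrt r-\sqrt t)^2+o(1)}$.

The traces of $\mathcal Z$ on a matching have star number at most $\min\{\kappa(\mathcal Z),p_1\}$. Apply Lemma 3 to each matching. Outside an event of probability $\delta q^{\beta-\eta+o(1)}\to0$, every $Z$ retains at least $m/4$ signals. Since $t>\beta$, we obtain $T(t)\ge m/4-q^{1-t}>c(t)$ for large $n$.

*Case (ii).* Write $r_*=\mathrm{DB}(\beta,\eta)$, and put
$$t=\min(4\beta-2\eta,\ \eta),\qquad a=1-\beta-(\sqrt t-\sqrt{r_*})^2.$$
Then $r_*<t$ and $a\ge1-\eta$. The alternative grows as $r$ decreases, so we may assume $r_*<r<t$.

A signal is retained with probability $q^{-(\sqrt t-\sqrt r)^2+o(1)}$. Apply Chernoff's inequality and a union bound over $\mathcal Z$. For some $\varepsilon>0$, with probability tending to 1, every $Z$ retains at least $3h$ signals, where $h=q^{a+\varepsilon}$.

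If $\beta\ge3\eta/4$, then $t=\eta$ and $a=1-\eta$. Hence $T(t)\ge3h-Cq^{1-\eta}>c(t)$.

If $\beta<3\eta/4$, then $t=4\beta-2\eta$, $a=1-2\beta+\eta/2$ and $n\gtrsim q^{3\eta-4\beta}$. Direct substitution gives
$$2a-(1-t)=1-\eta,\qquad q^{1-t}n^{-1/2}\lesssim q^a,\qquad p_1q^{-t}\lesssim\min\{n,\ q^{a-(1-\eta)}\}.\tag{A.1}$$
Let $Z'$ be the set of non-edges in $Z$. The sum over $Z$ in the definition of $T(t)$ is at least
$$3h+N_{Z'}(\lambda_t+\Delta)-Cq^{1-t}\Delta-Csp_1q^{-t}.$$
By (A.1), the last two terms and $c(t)$ are all $o(h)$. Lemma 2 and (A.1) also give
$$\mathbb P\{N_{Z'}(\lambda_t+\Delta)\le-h,\ \mathcal E\}\le\exp\{-q^{1-\eta+\varepsilon-o(1)}\}.$$
A union bound over $\mathcal Z$ yields $T(t)\ge h>c(t)$ with probability tending to 1. ∎

### A.4 Proof of Theorem 1

We first construct two indistinguishable random graphs, and then embed them in each of the three problems.

**Step 1: one hidden bit.** Let $U$ be a set of $N=q^{1/2+o(1)}$ variables with independent $N(0,\mathbf I_n)$ columns $\mathbf X_U$. Let $\mathcal G$ be a group of $g=q^{\eta-1/2+o(1)}$ further variables, and let $\rho=\lambda_{r'}/\sqrt n$.

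Given $\mathbf X_U$, define the law $Q_w$ of the columns of $\mathcal G$ as follows. Choose $w$ members of $\mathcal G$ uniformly at random. Give each chosen member $v$ an independent uniform parent $u\in U$, and set $\mathbf X_v=\rho\mathbf X_u+(1-\rho^2)^{1/2}\mathbf G_v$. The $\mathbf G_v$ and the remaining columns are independent standard normal vectors. Let $\delta(\mathbf X_U)=1-\mathrm{TV}(Q_0,Q_w)$.

**Lemma 4** Let $1/2<\beta'<1$ and $r'<\mathrm{DB}(\beta',\eta)$.

(i) If $\beta'<\eta$ and $w=\lceil q^{\eta-\beta'}\rceil$, then $\delta(\mathbf X_U)\to1$ in probability.

(ii) If $\beta'>\eta$ and $w=1$, then $\delta(\mathbf X_U)\ge q^{\eta-\beta'}$ with probability tending to 1.

*Proof.* Let $L_{uv}$ be the likelihood ratio of correlation $\rho$ against independence for $(\mathbf X_u,\mathbf X_v)$. Under independence, it has conditional mean 1 given either column. For $1<a\le2$, a Gaussian integral gives
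$$\mathbb EL_{uv}^a=(1-\rho^2)^{-n(a-1)/2}\{1-(a-1)^2\rho^2\}^{-n/2}=q^{a(a-1)r'+o(1)}.$$

(i) Add the $w=o(g)$ children one at a time, conditioning on the earlier choices. Each step costs at most $\mathbb E|\bar L-1|$ in expected total variation, where $\bar L$ is the average of $L_{uv}$ over $U$ and at least $g/2$ unused members of $\mathcal G$.

For independent centred variables, $\mathbb E|\sum_iA_i|^a\le2\sum_i\mathbb E|A_i|^a$ (von Bahr & Esseen, 1965). Apply this over $v$ given $\mathbf X_U$, and then over $u$ given $\mathbf X_v$. We obtain
$$\mathbb E\,\mathrm{TV}(Q_0,Q_w)\le w(gN)^{1/a-1}q^{(a-1)r'+o(1)}=q^{\eta/a-\beta'+(a-1)r'+o(1)}.$$
Take $a=\min\{2,\sqrt\eta/(\sqrt\eta-\sqrt{\eta-\beta'})\}$. The exponent vanishes at $r'=\mathrm{DB}(\beta',\eta)$ and is negative below it.

(ii) Let $\bar L$ be the average over $U\times\mathcal G$, so that $\delta(\mathbf X_U)=\mathbb E_{Q_1}\min(1,1/\bar L)$. Let $(u,v)$ be the planted pair, and let $A=\{L_{uv}\le gN\}$. Outside an event of probability $O(q^{-10})$,
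$$\log L_{uv}=r'\log q+\lambda_{r'}z+o(1),\qquad z=\langle\mathbf X_u,\mathbf G_v\rangle/\|\mathbf X_u\|\sim N(0,1).$$
Hence $\mathbb P(A)=q^{-d+o(1)}$, where $d=(r'-\eta)_+^2/(4r')$. The assumption on $r'$ is equivalent to $d<\beta'-\eta$.

The probability $\mathbb P(A\mid\mathbf X_U)$ is an average of $N$ independent and identically distributed variables in $[0,1]$, and $N\mathbb P(A)\to\infty$. It therefore equals $\{1+o_p(1)\}\mathbb P(A)$.

Given the planted pair and its two columns, every other term of $\bar L$ has mean 1. Thus $\mathbb P(A,\bar L>1+\log q)\le\mathbb P(A)/\log q$. By Markov's inequality, the conditional probability of this event given $\mathbf X_U$ is $o_p\{\mathbb P(A)\}$. So $\delta(\mathbf X_U)\ge\mathbb P(A)/(3\log q)$ with probability tending to 1. ∎

**Step 2: hidden parities.** Among the strings in $\{0,1\}^{2b}$ with exactly $b$ ones, let $\mathcal X_0$ consist of those with an even number of ones in the first half. Let $\mathcal X_1$ consist of the others. We will use the following fact:
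$$x\in\mathcal X_1,\ y\in\mathcal X_0\quad\Longrightarrow\quad x_i=1\text{ and }y_i=0\text{ for some }i.\tag{A.2}$$

**Lemma 5** Erase each bit independently with probability $\delta$. The laws of the observed string under the uniform distributions on $\mathcal X_0$ and $\mathcal X_1$ are within total variation distance $Cbe^{-\delta b/2}$.

*Proof.* Let $x$ be uniform on $\mathcal X_0\cup\mathcal X_1$. Pair the $i$th erased position in the first half with the $i$th erased position in the second half, whenever both exist. If some pair holds unequal bits, swap the bits in the first such pair. This map is a measure-preserving involution. It fixes the observation and exchanges $\mathcal X_0$ with $\mathcal X_1$.

For independent fair bits, the probability that there is no unequal pair is at most $2(1-\delta/2)^b$. Conditioning on exactly $b$ ones multiplies this by at most $2b+1$. The resulting quantity bounds the $L_1$ distance between the two sub-probability laws of the observation on $\{x\in\mathcal X_0\}$ and $\{x\in\mathcal X_1\}$. It also bounds the difference of their masses. Normalizing proves the claim. ∎

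Choose $\beta'=\beta-3\varepsilon>1/2$ and $r'$ such that $r<r'<\mathrm{DB}(\beta',\eta)$. Take $\varepsilon>0$ small enough that $2\varepsilon<1-\eta$, and that $\beta'>\eta$ if $\beta>\eta$. Let $w$ be as in Lemma 4, and set
$$
(b,M)=\begin{cases}
(\lceil q^{\varepsilon}\rceil,\ \lceil q^{1-\eta-2\varepsilon}\rceil), & \beta\le\eta,\\
(\lceil q^{\beta'-\eta+\varepsilon}\rceil,\ \lceil q^{1-\beta+\varepsilon}\rceil), & \beta>\eta.
\end{cases}
$$
In both cases,
$$Mw\ge q^{1-\beta+\varepsilon},\qquad Mb\asymp q^{1-\eta-\varepsilon},\qquad Mbw\lesssim q^{1/2-\varepsilon},\tag{A.3}$$
and $b\,\delta(\mathbf X_U)\ge q^\varepsilon/2$ with probability tending to 1.

Take $2Mb$ groups $\mathcal G_i$, arranged in $M$ blocks of $2b$. Draw a string $x$ uniformly from $\mathcal X_0^M$ for the null prior, and from $\mathcal X_1^M$ for the alternative prior. Given $x$ and $\mathbf X_U$, generate the groups independently. Use $Q_w$ if $x_i=1$, in which case the group is *active*, and $Q_0$ otherwise.

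The laws $Q_0$ and $Q_w$ share a component of mass $\delta(\mathbf X_U)$. Given $\mathbf X_U$, the data are therefore a randomized function of $x$ observed with erasure probability $\delta(\mathbf X_U)$. By Lemma 5 and a sum over the blocks, the two mixtures have total variation distance $o(1)$.

Call $U$ and the groups $\mathcal G_i$ the *terminals*, and let $G_1$ be the graph of parent–child pairs. By (A.3), with probability tending to 1 no parent has more than $D=\lceil1/\varepsilon\rceil$ children. Condition both priors on this event.

Given $G_1$, the precision matrix $\boldsymbol\Omega_1$ of the terminals has graph exactly $G_1$, because each child has one parent. Its partial correlations on the edges are $\rho\{1+o(1)\}$, and its eigenvalues tend to 1. Variables not used in a construction below are independent standard normal.

**Step 3: proof of (a).** Take $N=\lceil p_1/\log^2q\rceil$ and $g=\lceil q^{\eta-1/2}\rceil$. For each $y\in\mathcal X_0^M$, list the partition of $\mathcal B$ into $\bigcup_{y_i=1}\mathcal G_i$ and its complement.

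Under the null prior, $y=x$ gives two concliques. Under the alternative prior, (A.2) shows that every listed pattern contains at least $Mw$ signals.

The indicator that a given pair belongs to the pattern of $y$ is an affine function of $y$ over the field with two elements. The pairs of a star give linearly independent functions. Hence $\kappa(\mathcal Z)\le2Mb+1\le q^{1-\eta}$. This proves (a).

**Step 4: adding a fixed graph.** Let $\ell=\lceil\log q\rceil$. Let $G_0$ be a fixed graph of bounded degree in which distinct terminals are at distance at least $\ell$. We show that $G_0$ can be added to $G_1$ without making the two priors distinguishable.

Let $\boldsymbol\Omega_0=\mathbf I-\rho\mathbf A_0$, where $\mathbf A_0$ is the adjacency matrix of $G_0$. Let $\boldsymbol\Sigma_T$ be the terminal block of $\boldsymbol\Omega_0^{-1}$, and let $\boldsymbol\Lambda=\mathrm{diag}(\boldsymbol\Sigma_T)$. By the Neumann series, the off-diagonal entries of $\boldsymbol\Sigma_T$ are at most $(C\rho)^\ell$, which is smaller than any fixed power of $1/p$. With $[\,\cdot\,]$ denoting extension by zeros, put
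$$
\boldsymbol\Omega=\boldsymbol\Omega_0+[\boldsymbol\Lambda^{-1/2}(\boldsymbol\Omega_1-\mathbf I)\boldsymbol\Lambda^{-1/2}],\qquad
\widetilde{\boldsymbol\Omega}=\boldsymbol\Omega_0+[\boldsymbol\Lambda^{-1/2}\boldsymbol\Omega_1\boldsymbol\Lambda^{-1/2}-\boldsymbol\Sigma_T^{-1}].
$$
The matrix $\boldsymbol\Omega$ has graph exactly $G_0\cup G_1$ and satisfies Condition 2. All its edges are signals, since $r'>r$.

A sample with precision $\widetilde{\boldsymbol\Omega}$ is obtained by rescaling the terminal data by $\boldsymbol\Lambda^{1/2}$, and then drawing the other variables from their conditional law under $\boldsymbol\Omega_0$. This operation does not depend on $G_1$, so it cannot increase the distance between the mixtures. Moreover, the Kullback–Leibler divergence between the samples under $\boldsymbol\Omega$ and $\widetilde{\boldsymbol\Omega}$ is at most $Cn\|\boldsymbol\Sigma_T^{-1}-\boldsymbol\Lambda^{-1}\|_F^2\to0$.

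For (b) and (c), it now suffices to find $G_0$ such that $G_0\cup G_1$ satisfies $H_0$ when $x\in\mathcal X_0^M$, and $H_a$ when $x\in\mathcal X_1^M$.

**Step 5: proof of (b).** Binary counters give a Boolean circuit with $O(b\log q)$ gates, of fan-in and fan-out at most two, that decides whether $y\in\mathcal X_0$. Pass each input through $\ell$ copying gates first. Encoding the gates by clauses gives a formula with at most three literals per clause and boundedly many occurrences of each variable. An input $y$ extends to a satisfying assignment exactly when $y\in\mathcal X_0$.

Form a graph $\Gamma$ as follows. Each variable contributes a clique consisting of its two literals. Each clause contributes a clique with one vertex per literal, and that vertex is joined to the opposite literal in the corresponding variable clique. A *solution* is an independent set meeting every clique. Solutions encode satisfying assignments, and every satisfying assignment is encoded by one.

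Call the literal $\neg y_i$ the $i$th *port*, and call it active if $x_i=1$. The ports are at mutual distance at least $\ell$. For one block, taking $y=x$ and using (A.2) respectively, we have:

- if $x\in\mathcal X_0$, some solution avoids all active ports;
- if $x\in\mathcal X_1$, every solution contains an active port.

Now build a graph on the $K$ groups of Example 3, each of size $g=p_1/K$. Use $M$ disjoint copies of $\Gamma$, whose ports are the groups $\mathcal G_i$. Add $\lceil K/\log^2q\rceil$ isolated groups, whose union is $U$, and regard each as a clique of size one. By (A.3), only $o(K)$ groups have been used. Divide the rest into cliques of size at most $\lceil2/\theta\rceil$, so that the total number of cliques is exactly $\lfloor\theta K\rfloor$. Obtain $G_0$ by replacing each edge between two groups with the matching that joins their corresponding members.

If $x\in\mathcal X_0^M$, choose in each copy a solution avoiding the active ports, and choose one group from every other clique. Their union is a conclique of the required size.

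Suppose $x\in\mathcal X_1^M$. Take any union of $\lfloor\theta K\rfloor$ groups, and let $f$ be the number of edges of the group graph inside it. The number of cliques it misses equals its total excess in the other cliques, which is at most $f$. So it omits at most $f$ groups of $U$, and it induces a solution in all but at most $2f$ copies of $\Gamma$. Each solution contains an active port, which carries $w\le g$ edges of $G_1$. The number of signals inside the union is therefore at least
$$fg+\{(M-2f)w-Dfg\}_+\ge Mw/(D+2)\ge q^{1-\beta}$$
for large $n$. This proves (b).

**Step 6: proof of (c).** Here $g=w=1$ and $N=\lceil p_1/\log^2q\rceil$. We first express the $M$ copies of $\Gamma$ as a colouring problem in which each vertex has a set of allowed colours. Each clique becomes one vertex, whose allowed colours in $\{1,2,3\}$ name the members of the clique. For an input variable, colour 1 names the port.

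An edge between two cliques forbids one pair of colours $(c_0,c_4)$ at two such vertices. Join these vertices by a path with four inner vertices, whose allowed colours are
$$\{c_0,c_1\},\quad\{c_1,c_2\},\quad\{c_2,c_3\},\quad\{c_3,c_4\}.$$
Here $c_0,c_1,c_2$ are distinct, $c_3\notin\{c_2,c_4\}$, and all lie in $\{1,2,3\}$. This is a forbidding path in the sense of Bonsma and Cereceda (2009). Colour $c_0$ at the first end forces the inner colours $c_1,c_2,c_3,c_4$, and so excludes $c_4$ at the last end. Every other pair of end colours extends. Indeed, if the last end is not $c_4$, use $c_2,c_3,c_4$ and an available first colour. Otherwise use $c_0,c_1,c_2,c_3$.

Add $N$ further vertices whose only allowed colour is 1. There are now $O(N)$ vertices in total.

To enforce the allowed colours, give each of these vertices its own *palette*, a clique with members numbered $1,\dots,k$. Join the vertex to the members whose numbers are not allowed. Place the palettes at the nodes of a bounded-degree expander, and join differently numbered members of adjacent palettes. Two adjacent palettes that meet no monochromatic edge must be coloured identically.

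Finally, attach a chain to each input vertex and to each of the $N$ added vertices. It consists of $\ell$ copies of the complete graph on $k+1$ vertices with one edge removed, glued at their nonadjacent vertices. A proper $k$-colouring gives the two ends of a chain the same colour. The free ends are the terminals $\mathcal G_i$ and $U$. This graph $G_0$ has bounded degree and $O(N\ell)=o(p_1)$ non-isolated vertices, and its terminals are at mutual distance at least $\ell$.

If $x\in\mathcal X_0^M$, colour $G_0$ using solutions that avoid the active ports. All of $U$ has colour 1 and no active terminal does. So $G_0\cup G_1$ is $k$-colourable.

Suppose $x\in\mathcal X_1^M$, and take any $k$-colouring with $f$ monochromatic edges in $G_0$. Remove the at most $2f$ palettes meeting these edges. By expansion, all but $O(f)$ palettes remain in one connected component. After relabelling the colours, these palettes are coloured by their numbers.

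Hence all but $O(f)$ copies of $\Gamma$ yield solutions that are copied correctly to the terminals, and all but $O(f)$ members of $U$ have colour 1. Each of these copies has an active terminal of colour 1. Since each parent has at most $D$ children, at least $M-O(f)$ edges of $G_1$ are monochromatic. The total number of monochromatic signals is at least $f+\{M-O(f)\}_+\ge cM\ge q^{1-\beta}$ for large $n$. This proves (c). ∎

### A.5 Proof of Corollary 2

If $r>\mathrm{DB}(\beta,1/2)$, choose $t\in(\beta,r)$ with $(\sqrt r-\sqrt t)^2>\beta-1/2$. Estimate the edge set by $\{e:V_e\ge\lambda_t^2\}$. On the event of Lemma 1, the expected number of errors is at most
$$q^{1-t+o(1)}+sp_1q^{-(\sqrt r-\sqrt t)^2+o(1)}=o(q^{1-\beta}).$$
Markov's inequality gives the first claim.

Conversely, an estimator with the stated accuracy gives a test for Example 1: reject when every pattern contains at least $q^{1-\beta}/2$ estimated edges. This test would separate the two priors used for Theorem 1(b), under which every edge is a signal. That is impossible when $r<\mathrm{DB}(\beta,1/2)$. ∎
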